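# *Self-dependent contracts are complete for modular verification in call-by-value PCF exactly up to order four*

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular contract verification checks a module and its client separately against a contract, each with the other replaced by an unknown value. We ask whether this separation loses anything. If the linked program is safe, is there always a contract against which both parties can be verified?

We answer the question for a pure, simply typed, call-by-value language with recursion, natural numbers and uncatchable blame. A party counts as verified when no pure completion of the program can blame it. The answer depends only on the order of the interface type.

Up to order four, every module has a *principal contract*, computable from its code, against which a client is verified exactly when the linked program is safe. This contract may run the value it monitors and may blame either party. It needs no state, exception handlers or ghost parameters.

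At every type of order five or more, there is a safe program for which no contract works. This holds for every projection definable in the language, and hence for every pure contract combinator that could be programmed in it. The proof uses Loader's undecidability theorem to hide a check inside a client, where no safe experiment can detect it.

## 1 Completeness for contract-based verification

Higher-order contracts (Findler and Felleisen 2002) divide a program into parties and say which party is at fault when something goes wrong. Nguyễn, Tobin-Hochstadt and Van Horn (2015) turn this division into a verification method. Each component is executed against unknown values that stand for the others, constrained only by the contracts between them. A component that cannot be blamed in this setting is verified.

They study relative completeness for *refutation*. For *verification*, they argue informally that contracts, being arbitrary programs, can carry any guarantee a client requires. This is a claim about interpolation: between a module and a client that are safe together, there should be a contract that the module satisfies and that suffices for the client. If no such contract exists, no improvement to the symbolic executor or its solver can verify the program modularly.

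There is good reason to doubt the claim. Refinement types, the static counterpart of dependent contracts, are incomplete already at order two. The established remedy rewrites the program to pass extra ghost arguments (Unno et al. 2013). Contracts in a pure language have two further resources:

- First, *contracts can run code*. If a contract may depend on the value it monitors, it can try that value on harmless arguments before releasing the real ones.
- Second, *unknown values are pure*. A component that succeeds on an approximation of an argument also succeeds on the argument itself.

We determine exactly how far these resources reach in call-by-value PCF with uncatchable blame.

**Principal contracts up to order four:** For a module $M$ of order at most four, we construct a single self-dependent contract that serves every client. Under it, $M$ behaves as before, except that its failures are charged to the client. Any other implementation behaves like $M$ until it diverges or is itself blamed. Verifying a client against this contract is therefore equivalent to verifying the whole program (Theorem 1).

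**No contract from order five:** At every type of order at least five, we construct a module and a client that always terminate normally together but have no interpolating contract (Theorem 2). We assume only that a contract is a term of the language that can add failure or divergence and cannot otherwise change results.

Both results concern the existence of contracts. Neither provides an algorithm for deciding whether a component is verified.

## 2 Worked examples

### *2.1 Guarding a callback is not enough*

The following program is adapted from Unno et al. (2013).

```
(define ((app f) x) (f x))                         ; module

(define ((check n) y) (if (= y n) 0 (blame-client)))
(define (main n) ((app (check n)) n))              ; client
```

The program is safe. The obvious contract for `app` attaches a precondition to `f`. But that precondition is fixed before `x` arrives, and it cannot see `n` inside the closure. To accept every run of the real `app`, it must accept every number. It then also accepts the impostor `(λ (f) (λ (x) (f (+ x 1))))`, which gets the client blamed.

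### *2.2 Testing a component before using it*

Let `m` be the unknown implementation. Before computing `(m f)`, the contract runs `m` on a callback that always blames the module. Before passing `x`, it runs:

```
(let* ([v (f x)]
       [stub (λ (y) (if (= y x) v (blame-module)))])
  (unless (= ((m stub) x) v) (blame-module)))
```

The call `(f x)` is one that `app` would make anyway. If the test passes, purity guarantees that `((m f) x)` calls `f` only on `x` and returns `v`. The client is now verified, although `f` is never guarded.

### *2.3 Finding the tests without state*

Now consider the module `(λ (f) (λ (g) (g (λ (y) (f y)))))`. Here `g` chooses the points at which `f` is safe. A contract can see each point from inside a callback, but it has no state in which to collect them into a stub.

Fortunately, it need not collect them. Whenever a number $k$ crosses the boundary, the contract tests `m` on *all* stubs that use numbers up to $k$. The largest number seen triggers a sufficient test, even though the contract never learns which number that was. This requires a finite list of all definable stubs, which is computable for arguments of order at most three.

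### *2.4 Hiding a check from the monitor*

For arguments of order four the list is not computable (Loader 2001). This defeats one construction, but a cleverer contract might learn what it needs by experimenting on the client's argument.

To exclude every contract, we build two client functions. The second performs an extra check, using a solution to an instance of Loader's problem. The first makes enough calls that the extra check, when it passes, has no observable effect. We also build an impostor module that fails the extra check and is equivalent to the real module if the instance has no solution. A contract that protected both client functions would have to decide the instance.

## 3 Contract interpolation in a pure language

### *3.1 Syntax and semantics*

Types and terms are:

$$A ::= \mathsf{nat} \mid A \to A$$

$$e ::= x \mid n \mid \lambda x.e \mid \mathsf{rec}\,f\,x.e \mid e\,e \mid \mathit{op}(\vec e) \mid \mathsf{if}\,e\,e\,e \mid \mathsf{blame}^+ \mid \mathsf{blame}^-$$

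The operations are successor, predecessor and equality. Evaluation is call-by-value and left to right. Blame aborts the program: $\mathsf{blame}^+$ accuses the module and $\mathsf{blame}^-$ the client.

We write $\Omega$ for divergence and allow it as a constant in recursion-free terms. The form $e;e'$ is sequencing. The form $\mathsf{case}\ e\ \{n \Rightarrow e_n\}$ has finitely many branches and diverges if none applies. We identify a closed term that returns a value with that value.

The *order* of $\mathsf{nat}$ is 0, and the order of $A\to B$ is $\max(\mathrm{order}(A)+1,\mathrm{order}(B))$.

The *outcome* $\mathrm{out}(e)$ of a closed term is a numeral, "function", one of the two blames, or divergence. We write $e{\downarrow}$ in the first two cases.

For a set $Z$ of blames, put $o \le_Z o'$ if $o=o'$, or $o\in Z$, or $o$ is divergence. For closed values, put $v \sqsubseteq_Z v'$ if $\mathrm{out}(v\,\vec a)\le_Z \mathrm{out}(v'\,\vec a)$ for every well-typed list $\vec a$ of closed values. We use three instances:

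- $\sqsubseteq$, where $Z$ contains both blames, with equivalence $\simeq$;
- $\sqsubseteq_+$, where $Z=\{\mathsf{blame}^+\}$;
- the equivalence $\equiv$, where $Z=\emptyset$.

We rely on four standard facts about PCF. See Winskel (1993) and Longley and Normann (2015) for background.

*Fact 1* (*Context lemma*; Milner 1977)
If $v\sqsubseteq_Z v'$, then $\mathrm{out}(C\,v)\le_Z\mathrm{out}(C\,v')$ for every closed value $C$.

The usual logical-relations proof is unaffected by uncatchable errors.

*Fact 2* (*Adequacy*)
Interpret $\mathsf{nat}$ as $\mathbb N$, $A\to B$ as the continuous maps $[\![A]\!]\to[\![B]\!]_\bot$, and both blames as $\bot$. For closed $e$, we have $e{\downarrow}$ iff $[\![e]\!]\neq\bot$, and numeric results agree.

*Trees* are the following finite normal forms, where $z$ ranges over variables of function type:

$$V ::= n \mid \lambda x.\,\mathsf{case}\ x\ \{n\Rightarrow T\} \mid \lambda z.T$$

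$$T ::= \Omega \mid V \mid \mathsf{case}\ (z\,\vec V)\ \{n\Rightarrow T\} \mid (z\,\vec V);T$$

In the last form, $\vec V$ is nonempty and $z\,\vec V$ has function type.

*Fact 3* (*Approximation by trees*)
If all free variables of $e$ have function type, then $[\![e]\!]$ is a directed supremum of denotations of trees. If $e$ is a value, the trees can be taken of the form $V$.

To obtain them, unfold recursion finitely often, normalize, η-expand, and split on finitely many values of each numeric variable. By purity, a variable bound to a partial application can be replaced by that application.

*Fact 4* (*Interpretation*)
For each $A$ there is a blame-free $E_A:\mathsf{nat}\to A$ such that $[\![E_A\ulcorner V\urcorner]\!]=[\![V]\!]$ for every closed tree $V:A$ with code $\ulcorner V\urcorner$.

Only subexpressions of the type $A$ occur as types in such trees. The interpreter is therefore a finite mutual recursion, with one environment of type $\mathsf{nat}\to B$ for each such type $B$.

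### *3.2 Monitors and interpolants*

A *module* of type $A$ is a closed value $M:A$ without $\mathsf{blame}^-$. A *client* is a closed value $K:A\to\mathsf{nat}\to\mathsf{nat}$ without $\mathsf{blame}^+$, whose second argument is the program's input. The pair $(K,M)$ is *safe* if no $K\,M\,n$ raises blame.

A *monitor* is a closed value $W:A\to A$ such that, for all closed values $m$ and $\vec a$, if $W\,m\,\vec a{\downarrow}$ then $m\,\vec a$ has the same outcome. This includes every definable contract projection in the sense of Findler and Blume (2006). We do not require idempotence.

Our positive result uses monitors of a simple form. A *checking contract* at $A_1\to\dots\to A_t\to\mathsf{nat}$ is a term

$$\lambda m.\lambda a_1.\ \mathit{chk}_1\,m\,a_1;\ \mathsf{let}\ m_1=m\,a_1\ \mathsf{in}\ \lambda a_2.\ \mathit{chk}_2\,m\,a_1\,a_2;\ \mathsf{let}\ m_2=m_1\,a_2\ \mathsf{in}\ \cdots\ m_t .$$

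Each check sees the monitored value and the arguments so far, and may raise either blame. Its result is discarded, so this term is a monitor. At type $\mathsf{nat}$, a checking contract is a flat contract.

*Definition 1* (*Interpolant*)
A monitor $W$ *interpolates* $(K,M)$ if:

- **(I1)** The module is verified: $K'\,(W\,M)\,n$ never raises $\mathsf{blame}^+$, for any client $K'$ and any $n$.
- **(I2)** The client is verified: $K\,(W\,m)\,n$ never raises $\mathsf{blame}^-$, for any module $m$ and any $n$.
- **(I3)** The program still runs: $K\,M\,n{\downarrow}$ implies $K\,(W\,M)\,n{\downarrow}$.

Condition (I3) excludes the monitor that always diverges.

Let $M^-$ be $M$ with each $\mathsf{blame}^+$ replaced by $\mathsf{blame}^-$, so that the module's failures are charged to its caller.

*Theorem 1* (*Principal contracts*)
Let $A$ have order at most four. From a module $M:A$ one can compute a checking contract $W$ such that, for every client $K$, module $m$ and input $n$:

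1. $K\,(W\,M)\,n$ has the same outcome as $K\,M^-\,n$.
2. $K\,(W\,m)\,n$ has that outcome too, or raises $\mathsf{blame}^+$, or diverges.

Consequently, $W$ interpolates $(K,M)$ if and only if $(K,M)$ is safe.

*Theorem 2* (*Safe programs without contracts*)
Let $A$ have order at least five. There are a module $M:A$ and a client $K$ such that $K\,M\,n$ returns 0 for every $n$, but no monitor satisfies both (I2) and (I3).

*Corollary* (*Completeness threshold*)
Every safe pair at type $A$ has an interpolant if and only if $A$ has order at most four.

The rest of this section gives the constructions. Proofs not given here are in the appendix.

### *3.3 Finite tests*

For $h:\mathsf{nat}\to\mathsf{nat}$, define a wrapper that calls $h$ on every number crossing a boundary:

$$\psi_{\mathsf{nat}}[h]=\lambda n.\ h\,n;\,n \qquad\qquad \psi_{A\to B}[h]=\lambda f.\lambda x.\ \psi_B[h]\,(f\,(\psi_A[h]\,x)).$$

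Let $h_k=\lambda n.\,\mathsf{if}\ n\le k\ \mathsf{then}\ 0\ \mathsf{else}\ \Omega$, and write $\psi^k$ for $\psi[h_k]$.

Semantically, $\psi^k$ is idempotent and below the identity. Its image at each type is a finite, computable poset, namely the hereditarily monotone partial functions over $\{0,\dots,k\}$.

A *$k$-tree* is a tree whose numerals and branch labels are at most $k$.

*Lemma 1* (*Representatives*)
A closed $k$-tree $V$ satisfies $[\![\psi^kV]\!]=[\![V]\!]$. If $A$ has order at most three, one can compute from $k$ a finite set $\mathit{Rep}_k(A)$ of closed $k$-trees with the following property. For every closed value $a:A$ with $\psi^k a{\downarrow}$, some $V\in \mathit{Rep}_k(A)$ has $[\![V]\!]=[\![\psi^k a]\!]$.

*Lemma 2* (*Finite test*)
Let $A$ be a function type of order at most four. There is a closed term $\mathit{test}_A$ without $\mathsf{blame}^-$ such that, for every closed recursion-free value $v:A$, every $k$, and every closed value $w:A$,

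$$\mathit{test}_A\ \ulcorner v\urcorner\ k\ w\,{\downarrow}\quad\text{iff}\quad \psi^k v\sqsubseteq w .$$

### *3.4 Principal contracts*

Fix a module $M$ of function type $A$, of order at most four. We make its recursive functions report their depth. Let $M^-[h]$ be obtained from $M^-$ by replacing each $\mathsf{rec}\,f\,x.e$, innermost first, with

$$\lambda y.\ \big(\mathsf{rec}\ g\,d.\ \lambda x.\ h\,d;\ e[f:=\lambda y'.\,g\,(d+1)\,y']\big)\ 0\ y .$$

Put $R=\lambda h.\,\psi_A[h]\,(M^-[h])$. Let $M^{(k)}$ be the recursion-free value obtained by unfolding every recursion in $M^-$ exactly $k+1$ times, ending in $\lambda x.\Omega$.

With a trivial hook, the instrumentation is an η-expansion with unused counters. With $h_k$, it cuts off deep recursion and large boundary values. Thus

$$R\,(\lambda n.0)\equiv M^-, \qquad R\,h_k\simeq\psi^kM^{(k)}\sqsubseteq M. \tag{1}$$

The principal contract of $M$ is the checking contract given by

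$$H\,m=\lambda k.\ \mathit{test}_A\ \ulcorner M^{(k)}\urcorner\ k\ m;\ 0,$$

$$\mathit{chk}_l\ m\ a_1\dots a_l\ =\ H\,m\,0;\ R\,(H\,m)\,a_1\dots a_l;\ 0 .$$

The code $\ulcorner M^{(k)}\urcorner$ is computed from $k$ at run time. The check runs the reference module on the real arguments, and tests $m$ at every depth and every number it meets.

*Lemma 3* (*Checks predict calls*)
Let $m$ be a module, let $\vec a$ be $l\ge1$ closed values, and let $o=\mathrm{out}(M^-\vec a)$.

1. If $\mathit{chk}_l\,m\,\vec a$ raises $\mathsf{blame}^-$, then $o=\mathsf{blame}^-$.
2. If it returns, then $M^-\vec a{\downarrow}$ and $\mathrm{out}(m\,\vec a)=o$.
3. If $m=M$, it returns when $M^-\vec a{\downarrow}$, and has outcome $o$ otherwise.

### *3.5 A hard problem and a harmless oracle*

Finitary PCF is call-by-name PCF over the Booleans, with $\bot$ and without recursion. Call a closed term *single-valued* if at most one of the two Booleans occurs as a result of fully applying it.

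*Fact 5* (Loader 2001)
There is a computable family of finite systems

$$\xi\ \alpha^j_1\dots\alpha^j_n=r_j\qquad(1\le j\le J)$$

for which it is undecidable whether some closed finitary PCF term $\xi$ is a solution. Each $r_j$ is a Boolean, and each $\alpha^j_i$ is a closed single-valued term of order at most two.

Single-valuedness comes from Loader's construction, in which every equation belongs to a *$v$-encoding* for some Boolean $v$. Encoded words return only $v$ or $\bot$ by definition. Encoded rules do so because they are chosen minimal. The remaining arguments are ground constants.

We number these systems and call them *problems* $\pi$. To express them in our language, put

$$S=\mathsf{nat}\to\mathsf{nat},\qquad Y=S\to\mathsf{nat},\qquad X=\mathsf{nat}\to(\mathsf{nat}\to Y)\to\mathsf{nat}.$$

These types have orders 1, 2 and 3. Represent Booleans by 0 and 1, and a tuple of unevaluated Booleans by a function of type $S$.

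Equation $j$ becomes a closed tree $L_j:X$, called a *row*. For $1\le i\le n$, the call $L_j\,i\,V$ runs the normal form of $\alpha^j_i$. Where that term applies its $c$-th parameter to $t_1,\dots,t_l$, the row evaluates

$$V\ c\ (\lambda d.\,\mathsf{case}\ d\ \{1\Rightarrow t_1,\dots,l\Rightarrow t_l\}),$$

with the $t$'s translated likewise. It diverges unless the result is 0 or 1. For other $i$, the call $L_j\,i$ diverges.

We filter the final result through the one Boolean that $\alpha^j_i$ can return. Then $L_j\,i$ has at most one numeric value even on undefinable arguments.

Next we define an oracle. For $b\in\{0,1,2,3\}$, let $u_b:S$ return $b$ on $\{0,1,2,3\}\setminus\{b\}$ and diverge elsewhere. Say that $y\in[\![Y]\!]$ has *class* $i\in\{0,1,2\}$ if

$$y(u_3)=3\qquad\text{and}\qquad y(u_b)=i\ \text{ for both } b\in\{0,1,2\}\setminus\{i\}.$$

Two different classes conflict at the third index, so $y$ has at most one class. Let $\sigma$ be the continuous function that returns the class of $y$, or $\bot$ if it has none.

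Each class contains a definable element $y_i$. On argument $u$, it reads $b=u\,i$. It then checks that $b\le3$, that $b\ne i$, and that $u\,d=b$ for all $d\in\{0,1,2,3\}\setminus\{b\}$, diverging if a check fails. It returns 3 if $b=3$, and $i$ otherwise.

The next two lemmas say that $\sigma$ is not definable, yet is of no help in solving a problem.

*Lemma 4* (*The classes cannot be separated*)
If $e$ is closed and $e\,y_0$, $e\,y_1$, $e\,y_2$ all return numerals, then these numerals are equal.

*Lemma 5* (*The oracle is harmless*)
For each problem, the following are equivalent.

1. It has a solution in finitary PCF.
2. Some closed tree $s:X\to\mathsf{nat}$ satisfies $s\,L_j=r_j$ for all $j$.
3. Some term with free variables $x$ and $\sigma$ denotes $r_j$, for every $j$, when $x$ denotes $L_j$ and $\sigma$ denotes the oracle.

In case 2 we say that $s$ *solves* the problem. Whether a given tree does so is decidable.

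### *3.6 A safe program with no interpolant*

Put

$$F=Y\to(\mathsf{nat}\to X)\to(\mathsf{nat}\to S\to Y\to\mathsf{nat})\to\mathsf{nat},\qquad A_0=\mathsf{nat}\to F\to\mathsf{nat}.$$

The type $F$ has order four and $A_0$ has order five.

**The module.** For a problem $\pi$, a row $j$ and a *password* $p\in\{0,1\}$, define a *regular triple*:

$$\begin{aligned}
g_{jp}&=\lambda h.\ \mathsf{case}\ (h\,p)\ \{2\Rightarrow0,\ r_j\Rightarrow1\},\\
\ell_{jp}&=\lambda q.\ \mathsf{case}\ q\ \{p\Rightarrow L_j\},\\
o_{jp}&=\lambda q.\ \mathsf{case}\ q\ \{p\Rightarrow\lambda h.\lambda y.\ \mathsf{let}\ i=h\,j\ \mathsf{in}\ \mathsf{if}\ y\text{ has class }i\ \mathsf{then}\ i\ \mathsf{else}\ \Omega\}.
\end{aligned}$$

Checking a *given* class takes three calls of $y$, so $o_{jp}$ is definable.

The component $g$ tells its callback the password. It accepts either the right answer $r_j$ or the abstention 2. The password unlocks the row, and it also unlocks $o$, which reveals $j$ inside a further callback.

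The *blank triple* is $g_*=\lambda h.0$, $\ell_*=\lambda q.\Omega$, $o_*=\lambda q.\Omega$.

The module $M$, applied to $\pi$ and $f$, calls $f$ on every regular triple of $\pi$ and returns 0. It builds the rows using Fact 4. For each $\pi$ we also define an impostor module:

$$M_\pi=\lambda\pi'.\lambda f.\ M\,\pi'\,f;\ \mathsf{if}\ \pi'=\pi\ \mathsf{then}\ (f\,g_*\,\ell_*\,o_*;\,0)\ \mathsf{else}\ 0 .$$

*Lemma 6* (*Undetectable impostor*)
If $\pi$ has no solution, then $M\sqsubseteq M_\pi$.

**The client.** Let $k$ be large enough that all rows of $\pi$ are $k$-trees. Let $\mathit{test}$ be $\mathit{test}_X$ with $\mathsf{blame}^+$ replaced by $\Omega$. With $g,\ell,o$ in scope, define:

$$\begin{aligned}
\mathit{cover}\ q\ j&=\mathit{test}\ \ulcorner L_j\urcorner\ k\ (\ell\,q);\ \ g\,(\lambda q'.\,\mathsf{if}\ q'=q\ \mathsf{then}\ r_j\ \mathsf{else}\ \Omega),\\
\mathit{ask}&=\lambda q.\ \big(\text{for }i=0,1,2\text{: diverge unless }\ o\ q\ (\lambda j.\,\mathit{cover}\ q\ j;\,i)\ y_i=i\big);\ 2 .
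\end{aligned}$$

Here $\mathit{cover}$ diverges if $j$ is not a row index. The two client functions, the second parameterized by a tree $s$, are:

$$\begin{aligned}
f_\pi&=\lambda g.\lambda \ell.\lambda o.\ \ g\ \mathit{ask};\ 0,\\
f_{\pi,s}&=\lambda g.\lambda \ell.\lambda o.\ \ f_\pi\,g\,\ell\,o;\ \ \mathsf{if}\ g\,(\lambda q.\,s\,(\ell\,q))=1\ \mathsf{then}\ 0\ \mathsf{else}\ \mathsf{blame}^- .
\end{aligned}$$

The client $K$, applied to $m$, decodes its input as a pair $\langle\pi,e\rangle$.

- If $e=0$, it runs $m\,\pi\,f_\pi$.
- If $e=1+\ulcorner s\urcorner$ and $s$ solves $\pi$, it runs $m\,\pi\,f_{\pi,s}$, obtaining $s$ through Fact 4.
- Otherwise it returns 0.

On the regular triple for $(j,p)$, the call $\mathit{cover}\ p\ j$ returns. Hence $\mathit{ask}\ p=2$, and $f_\pi$ returns. If $s$ solves $\pi$, the extra call of $g$ yields 1, so $f_{\pi,s}$ returns as well. Therefore $K\,M\,n=0$ for all $n$.

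On the blank triple, $f_\pi$ returns but $f_{\pi,s}$ raises $\mathsf{blame}^-$.

Let $f^\circ_{\pi,s}$ be $f_{\pi,s}$ with its $\mathsf{blame}^-$ replaced by 0.

*Lemma 7* (*Hidden check*)
If $s$ solves $\pi$, then $f_\pi\sqsubseteq f^\circ_{\pi,s}$.

*Proof*
Let $g,\ell,o$ be arbitrary closed values with $f_\pi\,g\,\ell\,o{\downarrow}$. We must show that $g\,(\lambda q.\,s\,(\ell\,q)){\downarrow}$.

- Case $\mathit{cover}\ q\ j{\downarrow}$ for some $q$ and $j$. By Lemmas 1 and 2, $\ell\,q$ returns a value $w$ with $L_j\sqsubseteq w$. By Fact 1, $s\,w=r_j$. So $\lambda q.\,s\,(\ell\,q)$ is above the one-point function on which $\mathit{cover}$ successfully called $g$, and $g$ returns on it too.
- Case $\mathit{cover}\ q\ j$ never returns. Then each callback passed to $o$ is equivalent to $\lambda j.\Omega$. If $\mathit{ask}\ q$ returned for some $q$, the closed term $\lambda y.\,o\,q\,(\lambda j.\Omega)\,y$ would map each $y_i$ to $i$, contradicting Lemma 4. Thus $\mathit{ask}\simeq\lambda q.\Omega$. Since $g$ returns on $\mathit{ask}$, it returns on every argument. □

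Lemmas 6 and 7 give Theorem 2 at the type $A_0$. To reach the other types, write $A\lhd B$ if there are blame-free closed values $\mathit{in}:A\to B$ and $\mathit{pr}:B\to A$ such that $\mathit{pr}\,(\mathit{in}\,v)$ returns a value $\equiv v$ for every closed value $v$.

*Lemma 8* (*Retracts*)
If $\mathrm{order}(A)\le\mathrm{order}(B)$, then $A\lhd B$.

## 4 Limitations and challenges

First, the principal contract contains the reference module, reruns client callbacks, and performs a very large number of tests. Like a strongest postcondition, it establishes that a specification exists. It is not meant to be left on at run time.

Second, Theorem 1 needs checks that see the monitored function and can blame either party. The core calculus of Nguyễn et al. (2015) has no such self-dependent contract form. The theorem also uses the purity of unknown modules, which their havoc abstraction deliberately forgets.

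Third, Theorem 2 concerns monitors written in the pure, simply typed language of §3.1. We make no claim about untyped monitors, or about monitors that use state, catch blame, or inspect code.

## 5 Related work

**Contract verification:** Tobin-Hochstadt and Van Horn (2012) use contracts as symbolic higher-order values. Nguyễn et al. (2015) develop this into a method for verification and refutation, and Nguyễn et al. (2018) extend verification to state. These works take the contracts as given. Conditions (I1) and (I2) are the semantic guarantee that their analyses aim to establish.

**Relative completeness:** Whether an assertion language can express the necessary intermediate specifications is a question going back to Cook (1978). The closest higher-order result is that of Unno et al. (2013), who make refinement types relatively complete by adding integer parameters to the program. Cathcart Burn et al. (2018) give a sound but incomplete refinement type system for higher-order Horn clauses. Theorem 1 leaves both parties unchanged. Theorem 2 shows that pure monitors cannot do so at higher orders.

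**Semantics of contracts:** Blume and McAllester (2006) and Dimoulas and Felleisen (2011) study what it means to satisfy a given contract. Findler and Blume (2006) treat contracts as projections, which is the basis for our definition of a monitor. Temporal contracts (Disney et al. 2011) add state to monitors and so fall outside Theorem 2. Running an untrusted component on auxiliary inputs is the idea behind program checking (Blum and Kannan 1995).

**Definability in PCF:** Lemma 1 is a call-by-value version of the low-order decidability of definability due to Sieber (1992). Lemma 4 uses one of his sequentiality relations. The oracle $\sigma$ is in the spirit of Curien's undefinable second-order functionals (Curien 1993). Lemma 8 is the usual reduction to pure types (Longley and Normann 2015). Our only undecidability input is the theorem of Loader (2001); Brenner (2024) reports work towards its mechanization. Loader's theorem alone does not limit a monitor that can experiment on the client. Lemmas 5–7 supply that step.

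## 6 Conclusions and perspective

In call-by-value PCF with uncatchable blame, self-dependent contracts suffice for modular verification of every safe program whose interface has order at most four. At every higher-order interface, some safe program has no pure contract at all.

The positive proof suggests that a verifier can use the purity of unknown components in place of ghost parameters, as §2.2 does with two small tests. The negative proof shows that, beyond order four, no library of pure combinators in this language can close the gap.

## A Proofs

We prove the theorems first, then the remaining lemmas.

*Theorem 1* (*Principal contracts*)

*Proof*
At type $\mathsf{nat}$, use the flat contract that raises $\mathsf{blame}^+$ unless $m=M$. Otherwise let $W$ be the contract of §3.4.

The term $W\,m\,a_1\dots a_l$ alternates checks with applications of $m$. By Lemma 3(2), whenever a check returns, the following application returns, with the same outcome as $M^-$ on that prefix of the arguments. So the computation can fail only in a check. By Lemma 3(1), a check raises $\mathsf{blame}^-$ only if $M^-$ does so on that prefix, and hence on the whole list.

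This proves $W\,m\sqsubseteq_+M^-$. With Lemma 3(3), the same argument gives $W\,M\equiv M^-$. Both numbered claims follow from Fact 1.

For any client $K'$, the term $K'\,M^-\,n$ contains no $\mathsf{blame}^+$. It runs in lockstep with $K'\,M\,n$, differing only in blame labels. So claim 1 gives (I1) and (I3). If $(K,M)$ is safe, claim 2 gives (I2). If it is not safe, claim 1 refutes (I2) at $m=M$. □

*Theorem 2* (*Safe programs without contracts*)

*Proof*
First take $A=A_0$, with $K$ and $M$ from §3.6. Suppose a monitor $W$ satisfies (I2) and (I3). We show that

$$W\,M_\pi\,\pi\,f_\pi{\downarrow}\quad\text{iff}\quad\pi\text{ has no solution.}\tag{2}$$

- Case $\pi$ has no solution. By (I3) at input $\langle\pi,0\rangle$, we have $W\,M\,\pi\,f_\pi{\downarrow}$. By Lemma 6 and Fact 1, $W\,M_\pi\,\pi\,f_\pi{\downarrow}$.
- Case $\pi$ has a solution. By Lemma 5, some tree $s$ solves it. Suppose $W\,M_\pi\,\pi\,f_\pi{\downarrow}$. By Lemma 7 and Fact 1, $W\,M_\pi\,\pi\,f^\circ_{\pi,s}{\downarrow}$.

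  The evaluation of $W\,M_\pi\,\pi\,f_{\pi,s}$ follows this one in lockstep unless $f_{\pi,s}$ raises $\mathsf{blame}^-$. Condition (I2), at module $M_\pi$ and input $\langle\pi,1+\ulcorner s\urcorner\rangle$, excludes that. So it returns. Since $W$ is a monitor, $M_\pi\,\pi\,f_{\pi,s}{\downarrow}$. But this term calls $f_{\pi,s}$ on the blank triple and raises blame, a contradiction.

By (2), the unsolvable problems are recursively enumerable. By Lemma 5, so are the solvable ones. This contradicts Fact 5.

Now let $A$ be any type of order at least five, and take $A_0\lhd A$ from Lemma 8. Use the module $\mathit{in}\,M$ and the client $\lambda m.\lambda n.\,K\,(\mathit{pr}\,m)\,n$. Together they always return 0.

Suppose a monitor $W$ satisfied (I2) and (I3) for this pair, and put $W'=\lambda m.\,\mathit{pr}\,(W\,(\mathit{in}\,m))$. By Fact 1 and $\mathit{pr}\,(\mathit{in}\,m)\equiv m$, the term $W'$ is a monitor at $A_0$. Since $\mathit{in}$ maps modules to modules, $W'$ satisfies (I2) and (I3) for $(K,M)$. We have just shown that this is impossible. □

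*Lemma 1* (*Representatives*)

*Proof*
For $A=\mathsf{nat}$, take $\{0,\dots,k\}$.

In general, prune a tree $T$ to a $k$-tree $T|_k$ as follows. Delete the branches labelled above $k$. Replace by $\Omega$ each subtree that returns a numeral above $k$, or that begins by passing one as an argument. Structural induction gives

$$[\![T|_k]\!]\rho=\psi^k\big([\![T]\!](\psi^k\rho)\big),$$

where $\psi^k$ acts on environments pointwise. This proves the first claim. It also shows that $k$-trees can be evaluated compositionally in the finite images of $\psi^k$.

Since these images are finite, Fact 3 gives $[\![\psi^ka]\!]=[\![\psi^kV]\!]=[\![V|_k]\!]$ for some closed tree $V$. It remains to compute all denotations of closed $k$-trees of type $A$.

The parameters of $A$ have order at most two. Their arguments therefore have order at most one and bind only numeric variables. So the only function variables in a closed tree of type $A$ are the parameters of $A$, and its subtrees have finitely many combinations of context and type.

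For each combination, the denotations lie in a finite computable set. The grammar acts on these sets by finitely many computable operations. Close under these operations until no new denotation appears, and keep one tree for each denotation found. □

*Lemma 2* (*Finite test*)

*Proof*
Let $A=A_1\to\dots\to A_t\to\mathsf{nat}$. Each $A_i$ has order at most three.

For every $l\le t$ and every $\vec V\in\prod_{i\le l}\mathit{Rep}_k(A_i)$, the test computes the outcome of $(\psi^kv)\,\vec V$ from the codes. This is possible because the term is simply typed and recursion-free. If the term returns, the test applies $w$ to the values $E_{A_i}\ulcorner V_i\urcorner$. It raises $\mathsf{blame}^+$ if a numeric result differs from the expected one.

If $\psi^kv\sqsubseteq w$, all these calls succeed.

Conversely, suppose they succeed, and let $(\psi^kv)\,\vec a{\downarrow}$. Then each $\psi^ka_i{\downarrow}$, so we can choose representatives with $[\![V_i]\!]=[\![\psi^ka_i]\!]$. By idempotence, $(\psi^kv)\,\vec V$ has the same outcome as $(\psi^kv)\,\vec a$. By the test, so does $w\,\vec V$. Since $[\![V_i]\!]\le[\![a_i]\!]$, so does $w\,\vec a$. □

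*Lemma 3* (*Checks predict calls*)

*Proof*
Each call $H\,m\,k$ is a closed computation without $\mathsf{blame}^-$. It therefore returns 0, diverges, or raises $\mathsf{blame}^+$. As long as these calls return, $R\,(H\,m)\,\vec a$ runs in lockstep with $R\,(\lambda n.0)\,\vec a$, whose outcome is $o$ by (1). This proves claim 1.

Suppose the check returns. Then $M^-\vec a{\downarrow}$. Let $k$ be the largest number that this check passed to its hook, counting the initial call on 0. The run is then also in lockstep with $R\,h_k\,\vec a$. By (1), $(\psi^kM^{(k)})\,\vec a$ has outcome $o$. Since $H\,m\,k$ returned, Lemma 2 gives $\psi^kM^{(k)}\sqsubseteq m$. Hence $\mathrm{out}(m\,\vec a)=o$, proving claim 2.

If $m=M$, every hook call returns, by (1) and Lemma 2. This proves claim 3. □

*Lemma 4* (*The classes cannot be separated*)

*Proof*
Define a ternary logical relation on the model of Fact 2.

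- Three numbers are related if they are equal.
- Three computations are related if one of them is $\bot$, or if their values are related.
- Three functions are related if they map related values to related computations.

The relation on computations contains $(\bot,\bot,\bot)$ and is closed under directed suprema. It is preserved by sequencing, the operations and the conditional. Hence $([\![e]\!],[\![e]\!],[\![e]\!])$ is related for every closed $e$. It suffices to show that $(y_0,y_1,y_2)$ is related.

Let $(w_0,w_1,w_2)$ be related at $S$, with every $y_i(w_i)$ defined. Then $w_i\ge u_{b_i}$ for some $b_i\neq i$. Choose $d\in\{0,1,2,3\}\setminus\{b_0,b_1,b_2\}$. All three values $w_i(d)=b_i$ are defined, so $b_0=b_1=b_2$. This common value differs from 0, 1 and 2, so it is 3. Therefore every $y_i(w_i)$ equals 3. □

*Lemma 5* (*The oracle is harmless*)

*Proof*
We consider only environments in which $x$ is a row and $\sigma$ is the oracle. Variables $u:S$ may denote anything.

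In these environments, each tree of type $\mathsf{nat}$ over $x$ and $\sigma$ agrees with a *plain* tree:

$$Q::=\Omega\mid n\mid\mathsf{case}\ \gamma\ \{n\Rightarrow Q\},$$

$$\gamma::=u\,d\ \mid\ x\ i\ (\lambda c.\,\mathsf{case}\ c\ \{n\Rightarrow\lambda u.Q\})\ \mid\ \sigma\,(\lambda u.Q).$$

Here $d$ and $i$ are numerals. Indeed, whether $x\,i$ returns depends only on $i$, so partial applications can be resolved. Also, a row always applies its callback to two arguments at once, so any computation between $\lambda c$ and $\lambda u$ can be moved under $\lambda u$.

The translation of §3.5 turns a normal finitary solution into a σ-free plain tree, using $x\,i$ for its $i$-th parameter. This gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Conversely, take a σ-free plain tree that yields $r_j$ on each row. Replace out-of-range calls and non-Boolean leaves by $\Omega$, and delete branches with out-of-range labels. Its values on the rows are unchanged, and it is now the translation of a finitary solution.

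By Fact 3, the implication $3\Rightarrow1$ therefore reduces to showing that every plain tree is below a σ-free one in all our environments. We use the following claim.

**Claim.** Let $Q$ be plain and σ-free. Let $\Theta$ be a set of environments such that $\lambda u.Q$ has a class $i(\theta)$ in each $\theta\in\Theta$. Then some σ-free plain tree $D$, not mentioning $u$, has value $i(\theta)$ at every $\theta\in\Theta$.

We argue by induction on $Q$.

If some $b\in\{0,1,2\}$ is not a value of $i$ on $\Theta$, take $D=Q[u:=u_b]$, resolving all calls of $u$.

Otherwise all three classes occur. Then $Q$ is neither $\Omega$ nor a numeral, since it takes both the value 3 and a smaller value. Nor can it begin with a call $u\,d$:

- If $d\le3$, choose $\theta$ with $i(\theta)\ne d$. The tree must be defined at $(\theta,u_d)$, but $u_d(d)=\bot$.
- If $d>3$, the tree would be undefined at $u_3$.

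So $Q=\mathsf{case}\ \gamma\ \{n\Rightarrow Q_n\}$, where $\gamma$ calls $x$ or a variable other than $u$. For each $\theta\in\Theta$, the call $\gamma$ is defined at $(\theta,u_b)$ for all $b\ne i(\theta)$. Its value $n(\theta)$ does not depend on $b$. This is immediate for another variable, and follows from single-valuedness for $x$.

Hence $\lambda u.Q_n$ has class $i(\theta)$ on $\Theta_n=\{\theta\in\Theta:n(\theta)=n\}$. Induction supplies trees $D_n$, and we take

$$D=\mathsf{case}\ \gamma[u:=u_3]\ \{n\Rightarrow D_n\}.$$

This proves the claim.

Now remove the occurrences of $\sigma$, innermost first. Given $\mathsf{case}\ \sigma(\lambda u.Q)\ \{i\Rightarrow Q'_i\}$ with σ-free subtrees, apply the claim to the set of all environments in which the call is defined. Then replace each final leaf $i$ of $D$ by $Q'_i$, or by $\Omega$ if that branch is absent. The result is above the original subtree. All constructs are monotone, so the whole tree can only increase. □

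*Lemma 6* (*Undetectable impostor*)

*Proof*
The two modules differ only when applied to $\pi$ and some $f$. Suppose a closed $f$ returns on all regular triples of $\pi$ but not on the blank triple. We show that $\pi$ has a solution.

By Fact 3, some tree $T$ with free variables $g,\ell,o$ is below $f\,g\,\ell\,o$ and is defined on the finitely many regular triples. It is undefined on the blank triple.

Start at the root of $T$. While the current node has the form $\mathsf{case}\ (g\,V)\ \{\dots\}$, follow branch 0, reading a missing branch as $\Omega$. This passes callbacks $V_1,\dots,V_d$ and stops at a node $T'$.

The blank triple follows this path, so $T'$ is not a numeral. Thus $T'$ is $\Omega$, or it begins with a call of $\ell$ or $o$ whose first argument is a numeral $q$. Choose $p\in\{0,1\}$, different from $q$ in the second case. Then $T'$ is undefined on every regular triple with password $p$.

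For each $j$, evaluation on the triple for $(j,p)$ must therefore leave the path. By the definition of $g_{jp}$, there is a $c$ such that, on this triple,

$$V_1\,p=\dots=V_{c-1}\,p=2,\qquad V_c\,p=r_j .$$

Let $e$ evaluate $V_1\,p,\dots,V_d\,p$ in turn and return the first result other than 2, under the substitution

$$g:=\lambda h.\,\mathsf{if}\ h\,p=2\ \mathsf{then}\ 0\ \mathsf{else}\ 1,\qquad \ell:=\lambda q.\,x,\qquad o:=\lambda q.\lambda h.\,\sigma .$$

The term $e$ does not depend on $j$. When $x=L_j$, the three substituted values are above $g_{jp}$, $\ell_{jp}$ and $o_{jp}$. By monotonicity, $e$ then denotes $r_j$. Lemma 5 shows that $\pi$ has a solution. □

*Lemma 8* (*Retracts*)

*Proof*
Let $N_0=\mathsf{nat}$ and $N_{k+1}=N_k\to\mathsf{nat}$. The relation $\lhd$ is transitive and is preserved by $\to$ in both arguments. Constant functions, together with application to default values, give $B\lhd A\to B$ and $\mathsf{nat}\lhd B$.

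First, $\mathrm{order}(B)\ge k$ implies $N_k\lhd B$, by induction on $k$. For $k>0$, some parameter type $B_i$ of $B$ has order at least $k-1$. Then

$$N_k\ \lhd\ B_i\to\dots\to\mathsf{nat}\ \lhd\ B.$$

Second, each $N_k$ has a pairing $\langle\cdot,\cdot\rangle$ whose projections are correct up to $\equiv$. At $N_0$, use numeric pairing. At $N_{k+1}$, use the pairing at $N_k$ and $\mathsf{nat}\lhd N_k$ to tag arguments. The pair of two functions dispatches on the tag, and the projections supply it.

Third, $\mathrm{order}(A)\le k$ implies $A\lhd N_k$, by induction on $A$. For a function type, induction gives $A\lhd N_{k-1}\to N_{k-1}\to\mathsf{nat}$. Encode a function $f$ of the latter type as

$$\big\langle\,\lambda x.\,f\,x;0,\ \ \lambda\langle x,y\rangle.\,f\,x\,y\,\big\rangle,$$

and decode $\langle f_1,f_2\rangle$ as $\lambda x.\ f_1\,x;\ \lambda y.\,f_2\langle x,y\rangle$. Evaluation is pure and deterministic, so repeating $f\,x$ changes no outcome.

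Taking $k=\mathrm{order}(A)$ gives $A\lhd N_k\lhd B$. □
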